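\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the cylindrical neural approximation theorem for conditional laws of McKean--Vlasov equations with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the $L^2$ universal approximation theorem of Agram, Hmioui and Rems for conditional cylindrical networks. Such a network turns Fourier and signature features into a Gaussian mixture, and reads a functional of the conditional law from finitely many integrals against that mixture.

The proof keeps track of $\sigma$-fields instead of errors. The features generate the $\sigma$-field of the data, and an explicit mixture transmits them without loss. Martingale convergence and one application of Hornik's finite dimensional theorem finish the argument. Neither the functional nor the conditional law map needs to be continuous.

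A brief complement shows that the mixtures can also be chosen to converge to the conditional law, independently of the functional.
\end{abstract}

\noindent\textbf{Keywords:} conditional McKean--Vlasov equations; signatures; mixture density networks; universal approximation; martingale convergence.

\smallskip
\noindent\textbf{MSC 2020:} 60L10, 68T07; 41A65, 60H30.

\section{Introduction}

When all members of a large interacting population are exposed to the same noise $W$, their distribution remains random in the mean field limit. At time $t$ it is the conditional law $\mu_t$ of a McKean--Vlasov process given $W$; see Carmona and Delarue~\cite{CD}. Costs and prices are then functionals $V(x,\mu_t)$. Building on the cylindrical networks of Pham and Warin~\cite{PW}, Agram, Hmioui and Rems~\cite[Theorem~1]{AHR} proved that every continuous square integrable functional of this kind is an $L^2$ limit of functions
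\begin{equation}\label{eq:class}
\widehat V(x,\mu_0,\mathbf w)
=\Psi\Bigl(x,\bigl\langle\varphi,\widehat N\bigl(E_L(\mu_0),S_M(r_t\mathbf w)\bigr)\bigr\rangle\Bigr).
\end{equation}
Here $E_L(\mu_0)$ lists Fourier moments of the initial law, $S_M(r_t\mathbf w)$ is a truncated signature of the noise on $[0,t]$, the network $\widehat N$ outputs a Gaussian mixture, and $\Psi$ is a feedforward network.

Their proof, the only one we know, goes through uniform approximation. It truncates $V$ and confines the initial law, the noise and the state to compact sets. The law map is approximated there by means of signature uniqueness~\cite{BGLY}, a modulus of continuity for the inverse feature map, Wasserstein density of mixtures and a partition of unity. The functional is approximated by the Stone--Weierstrass theorem, and the errors are combined after clipping the output. How much of this does a statement in $L^2$ require?

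Two observations replace these steps. First, what networks can approximate in $L^2$ from a random vector depends only on the $\sigma$-field it generates. For the features, it is therefore enough to know that they generate the $\sigma$-field of the data. This is elementary: some signature coordinates are polynomial moments of the Brownian path, and the path determines its lift almost surely.

Second, the mixture layer need not cause any error. For an explicit choice of $\widehat N$ and $\varphi$, the map $z\mapsto\langle\varphi,\widehat N(z)\rangle$ is an injective softmax followed by an invertible Vandermonde matrix. It leaves the $\sigma$-field unchanged, so only $\Psi$ has anything to approximate. We obtain the full statement of \cite[Theorem~1]{AHR}, with Borel measurability in place of continuity (Theorem~\ref{thm:main}).

That statement does not require the mixture to be close to $\mu_t$, and our explicit mixture serves only as a code for the features. The mixture constructed in~\cite{AHR} does approximate $\mu_t$, which matters for the two stage training used there. Proposition~\ref{prop:law} derives this additional property from the same two lemmas.

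The closest precedent for the method is the work of Gonon and Ortega on reservoir computing \cite[Proposition~III.1 and Corollary~III.6]{GO}. They combine martingale convergence with Hornik's theorem~\cite{Hornik}, and use a reservoir that merely stores its inputs. Lemma~\ref{lem:density} is their argument, and our mixture plays the part of their reservoir. The principle that injective feature maps preserve universality is due to Kratsios and Bilokopytov~\cite{KB} in the uniform setting; Galimberti \cite[Section~4]{Gal} uses separating sequences in the same way in $L^p$. Recovering a time augmented path from its moments is also a known device, see \cite[Proposition~1.2.4]{CS}. For $L^p$ density of linear functionals of robust and classical signatures, which we do not use, see \cite{BPS,CP}. Our contribution is the lossless mixture layer and the resulting reduction of the theorem to these standard arguments.

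As in~\cite{AHR}, no rate is obtained. We also do not reprove the auxiliary lemmas of that paper on uniform approximation over a prescribed compact set, for which continuity is needed.

Section~2 fixes the notation and states the results we quote. Section~3 proves the theorem. Section~4, which is not used in that proof, treats the conditional law itself.

\section{Setting and notation}

This section recalls the objects in the statement, mostly in the notation of~\cite{AHR}. We describe the spaces and the features, then the target, and finally the networks.

\subsection{Spaces}

Fix integers $d,p,q\geq1$, times $0<t\leq T$, and exponents $m\geq2$ and $\alpha\in(1/3,1/2)$. The Wasserstein spaces $(\mathcal P_m(\mathbb R^d),\mathcal W_m)$ and $(\mathcal P_2(\mathbb R^d),\mathcal W_2)$ are Polish. Convergence in them means weak convergence together with convergence of the absolute moment of order $m$, respectively $2$ \cite[Theorems~6.9 and~6.18]{Villani}.

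Write $\mathcal C_T:=C_g^{0,\alpha}([0,T];\mathbb R^{q+1})$ for the Polish space of geometric $\alpha$ H\"older rough paths, with its H\"older metric $\rho_\alpha$. Let $\mathbf P^0$ be the law on $\mathcal C_T$ of the Stratonovich lift of $s\mapsto(s,W_s)$, where $W$ is a standard Brownian motion in $\mathbb R^q$. Time is coordinate number $0$.

\subsection{Fourier moments and truncated signature}

Let $(\psi_i)_{i\geq1}$ enumerate the functions $y\mapsto\cos(u\cdot y)$ and $y\mapsto\sin(u\cdot y)$ with $u\in\mathbb Q^d$, and put
\[
E_L(\mu):=\bigl(\langle\psi_1,\mu\rangle,\ldots,\langle\psi_L,\mu\rangle\bigr),
\qquad
\langle\psi,\mu\rangle:=\int\psi\,d\mu .
\]
The maps $\mu\mapsto\langle\psi_i,\mu\rangle$ are continuous. They separate probability measures, because a characteristic function is continuous and determines its measure.

Let $r_t:\mathcal C_T\to\mathcal C_t$ be the restriction to $[0,t]$, and let $S_M(\mathbf v)$ be the signature of $\mathbf v\in\mathcal C_t$ up to level $M$. Both maps are continuous. For the Brownian lift, the signature coordinates are almost surely the iterated Stratonovich integrals of $(s,W_s)$ over $[0,t]$. These basic facts on rough paths can be found in~\cite{FV}.

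\subsection{The conditional law map and the target function}

We fix a Borel map
\[
\overline\Phi_t:\mathcal P_m(\mathbb R^d)\times\mathcal C_t\longrightarrow\mathcal P_2(\mathbb R^d),
\qquad\text{and write}\qquad
\mu_t:=\overline\Phi_t(\mu_0,r_t\mathbf w).
\]
In~\cite{AHR}, $\overline\Phi_t(\mu_0,\mathbf v)$ is the law at time $t$ of the solution of a rough McKean--Vlasov equation with initial law $\mu_0$ and driver $\mathbf v$. Under the assumptions made there, this map is continuous by the theory of Friz, Hocquet and L\^e \cite[Theorems~3.10--3.11]{FHL}, so it is a special case. The equation plays no role in our proofs.

Given a probability measure $\nu$ on $\mathcal P_m(\mathbb R^d)$, we work on $\mathbb R^d\times\mathcal P_m(\mathbb R^d)\times\mathcal C_T$ under the probability
\[
\mathbf Q(dx,d\mu_0,d\mathbf w):=\mu_t(dx)\,\mathbf P^0(d\mathbf w)\,\nu(d\mu_0).
\]
The coordinates are denoted by $(X,\mu_0,\mathbf w)$, and $W$ is the Brownian motion underlying $\mathbf w$. We write $\|\cdot\|_2$ for the norm of $L^2(\mathbf Q)$. \emph{All $\sigma$-fields on this space are augmented by the $\mathbf Q$ null sets.}

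The target is a Borel function $V:\mathbb R^d\times\mathcal P_2(\mathbb R^d)\to\mathbb R^p$. The integrability hypothesis of~\cite{AHR} reads
\begin{equation}\label{eq:int}
\|V(X,\mu_t)\|_2<\infty .
\end{equation}

\subsection{Conditional cylindrical networks}\label{sec:networks}

A \emph{network} is a feedforward network with a fixed continuous activation $\chi$ that is either bounded and nonconstant, or Lipschitz and not affine. This includes the sigmoid, $\tanh$, ReLU and SiLU. The only approximation result for networks that we quote is Hornik's:
\begin{itemize}
\item[(H)] For every Borel probability measure $\lambda$ on $\mathbb R^n$, the bounded networks $\mathbb R^n\to\mathbb R^p$ with one hidden layer are dense in $L^2(\lambda;\mathbb R^p)$.
\end{itemize}
For bounded nonconstant $\chi$, this is \cite[Theorem~1]{Hornik} applied to each component. If $\chi$ is Lipschitz and not affine, apply that theorem to a nonconstant difference $\chi(\cdot+c)-\chi$, which is bounded. Such a difference exists, since otherwise $\chi-\chi(0)$ would be additive and continuous, hence linear.

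A \emph{conditional network} is a mixture density network~\cite{Bishop} of the form
\[
\widehat N(z)=\sum_{j=1}^J\pi_j(z)\,\gamma_j,
\qquad
\pi(z)=\operatorname{softmax}(H(z)),
\qquad
\operatorname{softmax}_j(h):=\frac{e^{h_j}}{\sum_{i=1}^Je^{h_i}},
\]
where $H:\mathbb R^N\to\mathbb R^J$ is a network and the $\gamma_j$ are nondegenerate Gaussian laws on $\mathbb R^d$. The class in~\cite{AHR} also lets $\gamma_j$ depend on $z$, a freedom that neither proof needs. A \emph{conditional cylindrical network} is a function \eqref{eq:class} in which $\widehat N$ is a conditional network, $\varphi:\mathbb R^d\to\mathbb R^k$ is bounded and Lipschitz, and $\Psi:\mathbb R^d\times\mathbb R^k\to\mathbb R^p$ is a network.

\section{Conditional cylindrical universal approximation}

This section contains the whole proof of the main theorem. Two short lemmas come first: one identifies the information in the features, and the other turns information into approximation.

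\medskip
\noindent\emph{Information in the features.}
Set
\[
Z_n:=\bigl(E_n(\mu_0),S_n(r_t\mathbf w)\bigr),
\qquad
\mathcal G:=\sigma(Z_n:n\geq1).
\]
Each coordinate of $Z_n$ is a coordinate of $Z_{n+1}$, so the $\sigma$-fields $\sigma(Z_n)$ increase. Part (i) below is the easy, almost sure form of the Lusin--Souslin theorem.

\begin{lemma}[The features generate the data]\label{lem:features}
\leavevmode
\begin{itemize}
\item[(i)] Let $\xi$ be a random element of a Polish space whose points are separated by continuous real functions $f_1,f_2,\ldots$ Then $\xi$ is measurable for $\sigma(f_i(\xi):i\geq1)$.
\item[(ii)] The random elements $\mu_0$, $r_t\mathbf w$ and $\mu_t$ are $\mathcal G$ measurable.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The map $f=(f_i)_{i\geq1}$ into $\mathbb R^{\mathbb N}$ is continuous and injective. If $K$ is compact, then $f(K)$ is compact, so the event $\{\xi\in K\}=\{f(\xi)\in f(K)\}$ belongs to $\sigma(f(\xi))$. A probability measure on a Polish space is inner regular \cite[Theorem~17.11]{Kechris}. Hence every Borel set is a countable union of compact sets, up to a null set for the law of $\xi$.

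(ii) For $\mu_0$, apply (i) to the Fourier moments. For the noise, let $1\leq i\leq q$ and $n\geq0$. The signature coordinate of the word $(i,0,\ldots,0)$ with $n+1$ zeros is almost surely
\[
\int_{0<s_0<\cdots<s_n<t}W^i_{s_0}\,ds_0\cdots ds_n
=\int_0^tW^i_s\,\frac{(t-s)^n}{n!}\,ds .
\]
The right hand sides are continuous functions of the path. They separate the points of $C([0,t];\mathbb R^q)$, since a continuous function orthogonal to all polynomials vanishes. By (i), $W|_{[0,t]}$ is $\mathcal G$ measurable.

The entries of $r_t\mathbf w$ are increments and Stratonovich integrals of $(s,W_s)$ within $[0,t]$, so they are $\mathcal G$ measurable too. So is $\rho_\alpha(r_t\mathbf w,\mathbf v)$ for each $\mathbf v\in\mathcal C_t$, because H\"older suprema can be taken over rational times. As $\mathcal C_t$ is separable, $r_t\mathbf w$ is $\mathcal G$ measurable. Finally, $\mu_t$ is a Borel function of $(\mu_0,r_t\mathbf w)$.
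\end{proof}

\medskip
\noindent\emph{From information to approximation.}
The next lemma isolates the argument of Gonon and Ortega~\cite{GO}.

\begin{lemma}[Networks along a filtration]\label{lem:density}
Let $Y_1,Y_2,\ldots$ be finite dimensional random vectors such that the $\sigma$-fields $\sigma(Y_n)$ increase. Let $F$ be a square integrable random vector, measurable for $\sigma(Y_n:n\geq1)$. For every $\delta>0$ there are $n\geq1$ and a bounded network $H$ with $\|F-H(Y_n)\|_2<\delta$.
\end{lemma}

\begin{proof}
By martingale convergence in $L^2$, we have $\|F-\mathbb E[F\mid Y_n]\|_2<\delta/2$ for some $n$. Write $\mathbb E[F\mid Y_n]=h(Y_n)$, where $h$ is Borel and square integrable for the law of $Y_n$. Applied to this law, (H) gives a bounded network $H$ with $\|h(Y_n)-H(Y_n)\|_2<\delta/2$.
\end{proof}

\begin{theorem}[Conditional cylindrical universal approximation]\label{thm:main}
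Let $\nu$ be any probability measure on $\mathcal P_m(\mathbb R^d)$, let $\overline\Phi_t$ and $V$ be Borel, and assume \eqref{eq:int}. Given $\varepsilon>0$, one can find integers $L,M,k\geq1$, a conditional network $\widehat N$, a bounded Lipschitz map $\varphi:\mathbb R^d\to\mathbb R^k$ and a network $\Psi$ for which
\begin{equation}\label{eq:main}
\iiint
\Bigl|V(x,\mu_t)-\Psi\Bigl(x,\bigl\langle\varphi,\widehat N\bigl(E_L(\mu_0),S_M(r_t\mathbf w)\bigr)\bigr\rangle\Bigr)\Bigr|^2
\mu_t(dx)\,\mathbf P^0(d\mathbf w)\,\nu(d\mu_0)\leq\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
We choose the mixture layer so that it loses no information, and then apply Lemma~\ref{lem:density} to its output.

\medskip
\noindent\emph{A lossless mixture layer.}
Fix $n$, let $N$ be the dimension of $Z_n$, and put $J:=N+1$. For $z\in\mathbb R^N$ and $y\in\mathbb R^d$, define
\[
\pi(z):=\operatorname{softmax}(z_1,\ldots,z_N,0),
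\qquad
\widehat N_n(z):=\sum_{j=1}^J\pi_j(z)\,\mathcal N(0,2jI_d),
\qquad
\varphi^n(y):=\bigl(\cos(\sqrt{\ell}\,y_1)\bigr)_{\ell=0}^{N}.
\]
Then $\widehat N_n$ is a conditional network, and $\varphi^n$ is bounded and Lipschitz. The integral of $\cos(\sqrt\ell\,y_1)$ against $\mathcal N(0,2jI_d)$ is $e^{-j\ell}$. Therefore
\[
U_n:=\bigl\langle\varphi^n,\widehat N_n(Z_n)\bigr\rangle=A\,\pi(Z_n),
\qquad
A:=\bigl(e^{-j\ell}\bigr)_{0\leq\ell\leq N,\ 1\leq j\leq J}.
\]
The square matrix $A$ is a Vandermonde matrix with distinct nodes $e^{-j}$, so it is invertible. Moreover, $z_j=\log\bigl(\pi_j(z)/\pi_J(z)\bigr)$. Thus $U_n$ and $Z_n$ are continuous functions of each other, and $\sigma(U_n)=\sigma(Z_n)$.

\medskip
\noindent\emph{The outer network.}
Let $Y_n:=(X,U_n)$. The $\sigma$-fields $\sigma(Y_n)=\sigma(X,Z_n)$ increase and generate $\sigma(X)\vee\mathcal G$. By Lemma~\ref{lem:features}(ii), $V(X,\mu_t)$ is measurable for this $\sigma$-field. Lemma~\ref{lem:density} gives $n$ and a network $\Psi$ with
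\[
\|V(X,\mu_t)-\Psi(X,U_n)\|_2<\sqrt\varepsilon .
\]
This is \eqref{eq:main} with $L=M=n$, $k=J$, $\widehat N=\widehat N_n$ and $\varphi=\varphi^n$.
\end{proof}

\begin{remark}[Other targets]
The proof applies unchanged to every square integrable function of $(X,\mu_0,r_t\mathbf w)$. For $t=T$, the bounded conditional cylindrical networks are thus dense in the whole of $L^2(\mathbf Q;\mathbb R^p)$. Also, $\overline\Phi_t$ may be the solution map evaluated at the It\^o lift, which is a deterministic translate of the Stratonovich lift, or any $\mathcal P_2$ valued version of the classical conditional law that is Borel in $(\mu_0,W|_{[0,t]})$.
\end{remark}

\begin{remark}[Hidden layers]
The logits of $\widehat N_n$ are computed by a single linear layer. A hidden layer can be inserted if desired. For ReLU and SiLU, use $u=\chi(u)-\chi(-u)$. For an injective activation, replace each logit $z_j$ by $\chi(z_j)$, which does not change $\sigma(U_n)$. The construction of the next section has one hidden layer for every activation allowed in Section~\ref{sec:networks}.
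\end{remark}

\section{Approximation of the conditional law}

This section shows that the mixture in \eqref{eq:main} can also be required to approximate $\mu_t$, and can be chosen from a sequence that does not depend on $V$. We use conditional probabilities of cells as mixture weights, as Norets~\cite{Norets} does for conditional densities.

\begin{proposition}[Simultaneous approximation of law and functional]\label{prop:law}
Let $\nu$ and $\overline\Phi_t$ be as in Theorem~\ref{thm:main}. There are orders $n_i$ and conditional networks $\widehat N^{(i)}$ such that $\widehat\mu^{(i)}:=\widehat N^{(i)}(Z_{n_i})$ satisfies
\[
\mathcal W_2\bigl(\widehat\mu^{(i)},\mu_t\bigr)\longrightarrow0
\qquad\text{almost surely.}
\]
For every Borel $V$ satisfying \eqref{eq:int} and every $\varepsilon>0$, there are $k$ and $\Psi$ such that \eqref{eq:main} holds for all large $i$ with $\widehat N=\widehat N^{(i)}$, $L=M=n_i$ and $\varphi=(\psi_1,\ldots,\psi_k)$.
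\end{proposition}

\begin{proof}
Consider all random measures $\widehat N(Z_n)$, where $n\geq1$ and $\widehat N$ is a conditional network. Let $\mathcal M$ be their closure for convergence in probability in $(\mathcal P_2(\mathbb R^d),\mathcal W_2)$, which is metrizable.

\medskip
\noindent\emph{Random weights.}
Let $\gamma_1,\ldots,\gamma_J$ be nondegenerate Gaussian laws and let $\theta$ be a $\mathcal G$ measurable probability vector. We claim that $\sum_j\theta_j\gamma_j\in\mathcal M$. The mixture is a $\mathcal W_2$ continuous function of its weights, since its second moment and its integrals of bounded functions are linear in them. For $\delta>0$, the vector $h:=(\log(\theta_j+\delta))_j$ is bounded, so by Lemma~\ref{lem:density} it is an $L^2$ limit of network outputs $H(Z_n)$. Hence the mixture with weights
\[
\operatorname{softmax}_j(h)=\frac{\theta_j+\delta}{1+J\delta}
\]
belongs to $\mathcal M$. Letting $\delta\to0$ proves the claim.

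\medskip
\noindent\emph{The law.}
Take Borel maps $\kappa_n:\mathbb R^d\to\mathbb R^d$ with finite range such that $|\kappa_n(x)|\leq|x|$ and $\kappa_n(x)\to x$ for all $x$. By the claim and Lemma~\ref{lem:features}(ii),
\[
\lambda_n:=\sum_{y\in\kappa_n(\mathbb R^d)}\mu_t\bigl(\kappa_n^{-1}\{y\}\bigr)\,\mathcal N(y,n^{-2}I_d)\in\mathcal M .
\]
Couple $x\sim\mu_t$ with $\kappa_n(x)+\zeta/n$, where $\zeta$ is an independent standard Gaussian vector. Since $\mu_t\in\mathcal P_2(\mathbb R^d)$, dominated convergence gives, for every $(\mu_0,\mathbf w)$,
\[
\mathcal W_2^2(\mu_t,\lambda_n)\leq\int|x-\kappa_n(x)|^2\,\mu_t(dx)+\frac d{n^2}\longrightarrow0 .
\]
So $\mu_t\in\mathcal M$. Passing to an almost surely convergent subsequence yields the measures $\widehat\mu^{(i)}$.

\medskip
\noindent\emph{The functional.}
By Lemma~\ref{lem:features}(i) with $\xi=\mu_t$, we may apply Lemma~\ref{lem:density} to $F=V(X,\mu_t)$ and $Y_k=(X,E_k(\mu_t))$. This gives $k$ and a bounded network $\Psi$ with
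\[
\|V(X,\mu_t)-\Psi(X,E_k(\mu_t))\|_2<\sqrt\varepsilon .
\]
The maps $\Psi$ and $E_k$ are continuous. By bounded convergence, the inequality remains true for all large $i$ when $E_k(\mu_t)$ is replaced by $E_k(\widehat\mu^{(i)})=\langle\varphi,\widehat\mu^{(i)}\rangle$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHR}
N.~Agram, R.~Hmioui and J.~Rems.
A cylindrical neural approximation theorem for conditional laws of McKean--Vlasov equations with common noise.
arXiv:2608.08040, 2026.

\bibitem{BPS}
C.~Bayer, L.~Pelizzari and J.~Schoenmakers.
Primal and dual optimal stopping with signatures.
arXiv:2312.03444, 2023.

\bibitem{Bishop}
C.~M. Bishop.
Mixture density networks.
Technical report, Aston University, 1994.

\bibitem{BGLY}
H.~Boedihardjo, X.~Geng, T.~Lyons and D.~Yang.
The signature of a rough path: uniqueness.
\emph{Advances in Mathematics}, 293:720--737, 2016.

\bibitem{CD}
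R.~Carmona and F.~Delarue.
\emph{Probabilistic Theory of Mean Field Games with Applications II}.
Springer, 2018.

\bibitem{CS}
T.~Cass and C.~Salvi.
Lecture notes on rough paths and applications to machine learning.
arXiv:2404.06583, 2024.

\bibitem{CP}
M.~Ceylan and D.~J. Pr\"omel.
Global universal approximation with Brownian signatures.
arXiv:2512.16396, 2025.

\bibitem{FHL}
P.~K. Friz, A.~Hocquet and K.~L\^e.
McKean--Vlasov equations with rough common noise.
arXiv:2507.13149, 2025.

\bibitem{FV}
P.~K. Friz and N.~B. Victoir.
\emph{Multidimensional Stochastic Processes as Rough Paths}.
Cambridge University Press, 2010.

\bibitem{Gal}
L.~Galimberti.
$L^p$ approximation results for infinite dimensional neural networks.
arXiv:2608.08230, 2026.

\bibitem{GO}
L.~Gonon and J.-P. Ortega.
Reservoir computing universality with stochastic inputs.
\emph{IEEE Transactions on Neural Networks and Learning Systems}, 31(1):100--112, 2020.
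Numbering as in arXiv:1807.02621.

\bibitem{Hornik}
K.~Hornik.
Approximation capabilities of multilayer feedforward networks.
\emph{Neural Networks}, 4(2):251--257, 1991.

\bibitem{Kechris}
A.~S. Kechris.
\emph{Classical Descriptive Set Theory}.
Springer, 1995.

\bibitem{KB}
A.~Kratsios and E.~Bilokopytov.
Non-Euclidean universal approximation.
arXiv:2006.02341, 2020.

\bibitem{Norets}
A.~Norets.
Approximation of conditional densities by smooth mixtures of regressions.
\emph{Annals of Statistics}, 38(3):1733--1766, 2010.

\bibitem{PW}
H.~Pham and X.~Warin.
Mean-field neural networks: learning mappings on Wasserstein space.
\emph{Neural Networks}, 168:380--393, 2023.

\bibitem{Villani}
C.~Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2009.

\end{thebibliography}

\end{document}
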